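# Stochastic feasible direction methods for nonsmooth expectation constraints and the cost of feasibility

Claude

*Autonomous unpublished manuscript*

The subject of the paper is a stochastic program whose objective and $m$ constraints are expectations of Lipschitz functions, with no smoothness or convexity. For bounded noise in the constraint values and a strictly feasible start, a feasible direction method is constructed. With high probability it makes all its observations inside the unknown feasible set and finds an approximate Fritz John point in the sense of Goldstein. Up to a logarithmic factor, its cost is the known dimension-free cost of the unconstrained problem plus two terms due to the noise in the constraints. For small tolerances in a stated range and unrestricted dimension, both terms are proved necessary when $m\ge2$, even for methods that may leave the feasible set. When $m=1$, one of them can be avoided, but only by leaving the feasible set.

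## 1. Introduction

We study the problem

$$\text{(P)}\qquad \min_{x\in X}F(x),\qquad X=\{x\in R^n: g_i(x)\le0,\ i=1,\dots,m\},$$

where $m\ge1$, $F=g_0$ and

$$g_i(x)=Ef_i(x,\theta),\qquad i=0,\dots,m.$$

The functions $f_i(\cdot,\theta)$ are Lipschitz with constant 1 and can only be simulated. Constraints of this kind appear, for instance, when one bounds an expected worst-case loss $E\max_y\varphi(x,y,\theta)$ or the expected recourse cost of a two-stage program.

Ruszczyński [15] treated the case of exactly known smooth constraints by combining smoothing, averaging of stochastic gradients and classical direction-finding subproblems. He proved that accumulation points are stationary with probability one, if $X$ is compact and $F$ has at most countably many stationary values. That theory gives no rate, and it requires the boundary of $X$ to be known. When the constraints are nonsmooth expectations, a feasible method has to locate the boundary from noisy data without crossing it. We ask how many observations this takes, and whether a method which ignores feasibility until the end can do with fewer.

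We look for a feasible point at which some convex combination of nearby gradients has norm at most $\varepsilon$. The gradients are taken within distance $\delta$, and those of a constraint are admitted only where it is within $\gamma$ of being binding. Throughout, $\delta\varepsilon\le\gamma\le\delta$. Let $\Delta\ge\delta\varepsilon$ bound the possible decrease of $F$, let $\sigma$ bound the noise in the constraint values, and let the starting point satisfy the constraints with margin $\gamma$. Put

$$N_1=\frac{\Delta}{\delta\varepsilon^3},\qquad N_2=\frac{\Delta\sigma}{\varepsilon\gamma^2},\qquad N_3=\frac{\sigma^2}{\gamma^2}.$$

Our results on the number of observations of sample values and gradients are collected in the table.

| | methods observing only in $X$ | all methods |
|---|---|---|
| $m=1$ | $N_1+N_2+N_3$ | $N_1+N_3$ |
| $m\ge2$ | $N_1+N_2+N_3$ | $N_1+N_2+N_3$ |

Each entry is an upper bound, up to logarithmic factors independent of $n$ (Theorems 1 and 3). Each occurrence of $N_2$ and $N_3$ is also a lower bound for randomized methods, provided that $\varepsilon\le2^{-7}$, $\Delta\ge18\delta\varepsilon$, $\sigma\ge2^{12}\delta$ and the dimension is unrestricted (Theorem 4). For smaller $\sigma$ both terms are $O(N_1)$. The term $N_1$ is the cost of the unconstrained problem. We do not reprove its necessity, which Kornowski [10] established for randomized zero-respecting methods, even with exact gradients.

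For example, fix $\Delta,\sigma>0$ and let $\delta=\varepsilon$, $\gamma=\varepsilon^2$. Then our own bounds determine all four entries up to logarithms. One constraint costs $\varepsilon^{-4}$ if infeasible points may be used, and the other three cases cost $\varepsilon^{-5}$. Thus two expectation constraints are harder than one, and from two constraints on, the feasible direction method is nearly optimal among all methods.

Gradients collected over a neighborhood go back to Goldstein [7], and dimension-free bounds for this notion to Zhang et al. [21]. Cutkosky, Mehta and Orabona [4] reached $N_1$ for unconstrained stochastic problems. The two results closest to ours are those of Grimmer and Jia [8], who allow Lipschitz constraints but need exact values and gradients, and of Buzaglo and Kornowski [2], who allow a stochastic objective but need a known convex feasible set. Already for $\sigma=0$, Theorem 1 gives the bound $N_1$, up to a logarithm, for a stochastic objective with nonconvex constraints, which is the setting of [15]. Expectation constraints have been studied under smoothness or weak convexity, with other stationarity criteria, in [1], [12], [13]. A barrier method which makes only feasible observations is analysed in [19]. We know of no earlier lower bound of order $N_2$ for unrestricted methods, and of no earlier separation between one and two constraints.

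In § 2 we define stationarity and the model of observations. The algorithm is stated in § 3 and analysed in §§ 4 and 5. There we also obtain a convergence theorem with no assumption on the stationary values. In § 6 gradients are replaced by function values. § 7 contains the infeasible algorithm for one constraint, and § 8 the lower bounds.

We write $\|\cdot\|$ for the Euclidean norm, $U_\delta(x)$ for the closed ball of radius $\delta$ about $x$, $Q$ for $U_1(0)$ and $\Pi_Q$ for the projection on $Q$. The letters $C$ and $c$ stand for positive absolute constants, which may change from line to line.

## 2. Preliminaries

Let $\partial g$ denote Clarke's generalized gradient. We use the following facts from [3].

PROPOSITION 1. *A Lipschitz function $g$ on $R^n$ is differentiable almost everywhere. The set $\partial g(x)$ is the convex hull of the limits of gradients at points tending to $x$. It is compact, and the map $\partial g$ is upper semicontinuous.*

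Following the active-set rule of Zoutendijk [23], put

$$I(y,\gamma)=\{0\}\cup\{i\ge1: g_i(y)\ge-\gamma\},$$

$$G(x)=\operatorname{conv}\bigcup_{y\in U_\delta(x)}\ \bigcup_{i\in I(y,\gamma)}\partial g_i(y),\qquad \eta(x)=\min_{v\in G(x)}\|v\|.$$

The set $G(x)$ is compact. We call $x$ *$(\delta,\varepsilon,\gamma)$-stationary* if $x\in X$ and $\eta(x)\le\varepsilon$. For $\delta=\varepsilon=\gamma=0$ this is the Fritz John condition, and $x$ is then called *stationary*.

Under a constraint qualification the definition yields approximate Kuhn–Tucker points, as in [8]. Suppose that all convex combinations of the constraint gradients entering $G(x)$ have norm at least $\kappa$, where $2\varepsilon\le\kappa\le1$. In a combination of norm at most $\varepsilon$, the weight $u_0$ of the objective satisfies $(1-u_0)\kappa\le\varepsilon+u_0$. Hence $u_0\ge\kappa/4$, and division by $u_0$ gives a Kuhn–Tucker residual of at most $4\varepsilon/\kappa$.

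In one *observation* a method names a point $x$ and either requests a new independent draw of $\theta$ or refers to an earlier draw. It receives the values $f_i(x,\theta)$, $i=0,\dots,m$, and those gradients $\nabla_xf_i(x,\theta)$ that exist. It has no other access to $\theta$. Methods may be adaptive and randomized.

We shall need the vector form of the Azuma–Hoeffding inequality [14].

PROPOSITION 2. *If $S_0=0,S_1,\dots,S_T$ is a martingale in a Euclidean space and $\|S_k-S_{k-1}\|\le b$, then*

$$P\{\max_k\|S_k\|\ge r\}\le2\exp\big(-r^2/(2Tb^2)\big).$$

## 3. The feasible direction algorithm

Our assumptions are as follows.

(A1) Each $f_i$ is jointly measurable and integrable in $\theta$, and $f_i(\cdot,\theta)$ is 1-Lipschitz on $R^n$.

(A2) $|f_i(x,\theta)-g_i(x)|\le\sigma$ for all $x$, $\theta$ and $i\ge1$.

(A3) A point $x^0$ is given with $g_i(x^0)\le-\gamma$ for $i\ge1$, and $F\ge F(x^0)-\Delta$ on $R^n$.

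(A4) $0<\varepsilon\le1$, $0<\delta\varepsilon\le\gamma\le\delta$ and $\Delta\ge\delta\varepsilon$.

In §§ 3–6 the bound on $F$ in (A3) is needed only on $X$. Fix a failure probability $\beta\in(0,1)$ and put

$$h=\frac{\delta\varepsilon}{64},\qquad J=\Big\lfloor\frac\Delta h\Big\rfloor+1,\qquad \Lambda=\ln\frac{64mJ}{\beta\varepsilon},$$

$$T=\Big\lceil\frac{8\Lambda\delta^2}{h^2}\Big\rceil,\qquad \tau=\frac{\delta}{2T},\qquad \rho=\frac1{3\sqrt T},\qquad \mu=\frac h\Lambda .$$

Note that $\tau\le h\le\gamma/64$.

As in [15, § 6], let $\hat g_i(y)=Eg_i(y+hw)$, with $w$ uniform in $Q$. This function is continuously differentiable, $|\hat g_i-g_i|\le h$, and $\nabla\hat g_i(y)=E\nabla g_i(y+hw)$. By *gradient estimates at $y$* we mean random vectors $\xi_0,\dots,\xi_m$, obtained from new observations in $U_h(y)$, such that

$$E\xi_i=\nabla\hat g_i(y),\qquad\|\xi_i\|\le3.\tag{3.1}$$

Except in § 6 we take $\xi_i=\nabla_xf_i(y+hw,\theta)$. These vectors exist with probability one, satisfy (3.1) by Fubini's theorem, and cost one observation.

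**The direction-finding procedure DF$(x,a)$.** Its data are a point $x$ and numbers $a_1,\dots,a_m\ge0$, the increases allowed to the constraints. Put $a_0=0$, $y^0=x$, $d^0=0$ and $q_i^0=-a_i$ for $i=0,\dots,m$. For $k=0,\dots,T-1$, draw $t_k$ uniformly from $[0,1]$, obtain gradient estimates $\xi_i^k$ at $y^k+t_k\tau d^k$, and set

$$y^{k+1}=y^k+\tau d^k,\qquad q_i^{k+1}=q_i^k+\tau\langle\xi_i^k,d^k\rangle,\tag{3.2}$$

$$u_i^k=\frac{\exp(q_i^k/\mu)}{\sum_{l=0}^m\exp(q_l^k/\mu)},\qquad \xi^k=\sum_{i=0}^mu_i^k\xi_i^k,\tag{3.3}$$

$$d^{k+1}=\Pi_Q(d^k-\rho\xi^k).\tag{3.4}$$

As soon as $\max_iq_i^{k+1}\le-4h$, the procedure stops and returns the *step* $x'=y^{k+1}$. If this never happens, it reports *no step*. A step always satisfies $\|x'-x\|\le\delta/2$.

**The basic algorithm.** Put

$$\nu=\lfloor\sigma/\delta\rfloor+1,\qquad M=\lfloor128\Lambda\sigma^2/\gamma^2\rfloor+1,\qquad B=\lceil512\Lambda\nu\delta^2/\gamma^2\rceil .$$

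For $j=0,\dots,J-1$ perform two operations.

1. Estimate the constraint values, using new draws of $\theta$. If $\nu$ divides $j$, let $z_i^j$ be the mean of $M$ values $f_i(x^j,\theta)$. Otherwise let $z_i^j$ be $z_i^{j-1}$ plus the mean of $B$ differences $f_i(x^j,\theta)-f_i(x^{j-1},\theta)$.
2. Call DF$(x^j,a)$ with $a_i=\max\{0,-z_i^j-\gamma/2\}$. If it returns a step, take this step as $x^{j+1}$. Otherwise stop with the output $x^j$.

Like the method of [15], this one has two levels, and (3.4) takes the place of the averaging filter. Several ingredients are known. The random point on the segment and the use of online gradient descent [22] to produce directions come from [4]. Decreasing the maximum of the objective change and the constraints is the classical device also used in [8]. Formula (3.3) is the exponential weights rule [6]. Function values are tracked by linearization in [16], and operation 1 is the recursive estimator of [5], applied to constraint values in [12].

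The point of the combination is that the constraints are followed on two scales. Their changes within one call must be known to accuracy $\delta\varepsilon$, and (3.2) supplies this from the gradients alone. Their absolute values are needed only to accuracy $\gamma$.

## 4. Analysis of the direction-finding procedure

LEMMA 1. *Let (A1) and (A4) hold. With probability at least $1-2(m+2)e^{-\Lambda}$, a call DF$(x,a)$ has the following properties.*

*(a) Every observed point $y$ satisfies $g_i(y)\le g_i(x)+a_i+8h$ for $i=0,\dots,m$.*

*(b) If a step $x'$ is returned, then $g_i(x')\le g_i(x)+a_i-h$ for $i=0,\dots,m$.*

*(c) Suppose that each $i\ge1$ satisfies $g_i(x)+a_i\ge-3\gamma/4$ or $a_i\ge2\delta$. If no step is returned, then $\eta(x)\le\varepsilon$. If a step $x'$ is returned, then $\eta(x)\|x'-x\|\le10h$.*

Proof. For the analysis, continue the recursion up to $k=T$ in all cases. The conditional mean of $\xi_i^k$, given the preceding iterations, is

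$$v_i^k=\int_0^1\nabla\hat g_i(y^k+t\tau d^k)\,dt.$$

It is an average of gradients of $g_i$ over points of $U_{2h}(y^k)\cap U_\delta(x)$. Moreover,

$$\hat g_i(y^{k+1})-\hat g_i(y^k)=\tau\langle v_i^k,d^k\rangle.$$

Put $v^k=\sum_iu_i^kv_i^k$. Since $d^k$ and $u^k$ are determined by the preceding iterations, the $m+2$ sums

$$\tau\sum_{l<k}\langle\xi_i^l-v_i^l,d^l\rangle\quad(i=0,\dots,m),\qquad \tau\sum_{l<k}(\xi^l-v^l)\tag{4.1}$$

are martingales with increments bounded by $4\tau$. We have $h^2/(32T\tau^2)\ge\Lambda$. By Proposition 2, with the stated probability all these sums have norm at most $h$ for all $k\le T$. We work on this event. As $|\hat g_i-g_i|\le h$,

$$|g_i(y^k)-g_i(x)-a_i-q_i^k|\le3h.\tag{4.2}$$

Let $\Phi(q)=\mu\ln\sum_i\exp(q_i/\mu)$. Then $\Phi(q)\ge\max_iq_i$ and $\Phi(q^0)\le\mu\ln(m+1)\le h$. Hoeffding's lemma for the distribution $u^l$ gives

$$\Phi(q^{l+1})\le\Phi(q^l)+\tau\langle\xi^l,d^l\rangle+\frac{9\tau^2}{2\mu},$$

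and $9T\tau^2/(2\mu)\le h$. For every $d\in Q$, (3.4) implies

$$\|d^{l+1}-d\|^2\le\|d^l-d\|^2-2\rho\langle\xi^l,d^l-d\rangle+9\rho^2.$$

Summation yields $\sum_{l<k}\langle\xi^l,d^l-d\rangle\le3\sqrt T$, and $3\tau\sqrt T\le h$. Taking the best $d$, we obtain

$$\max_iq_i^k\le3h-\tau\Big\|\sum_{l<k}\xi^l\Big\|,\qquad k\le T.\tag{4.3}$$

Every observed point is within $2h$ of some $y^k$, so (a) follows from (4.2) and (4.3). Assertion (b) follows from (4.2) and the stopping rule.

To prove (c), take $k\le T$ such that $\max_iq_i^l>-4h$ for all $l\le k$. By (4.3) and the bound on (4.1),

$$\tau\Big\|\sum_{l<k}\sum_iu_i^lv_i^l\Big\|\le8h.\tag{4.4}$$

Delete from this sum the terms with $i\ge1$ and $q_i^l<-5h$. Each has weight $u_i^l\le e^{-h/\mu}=e^{-\Lambda}$. For each $l$ the deleted weight is therefore at most $me^{-\Lambda}\le\varepsilon/64$, and the left side of (4.4) changes by at most $\tau T\varepsilon/64=h/2$.

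Consider a remaining term with $i\ge1$. By (4.2), the points $y$ over which $v_i^l$ is averaged satisfy

$$g_i(y)\ge g_i(x)+a_i-10h.$$

This is impossible if $a_i\ge2\delta$, because $y\in U_\delta(x)$. In the other case it gives $g_i(y)\ge-\gamma$. Thus all remaining vectors $v_i^l$, including those with $i=0$, belong to $G(x)$. Their total weight is at least $63k/64$, whence

$$\tau k\,\eta(x)\le\tfrac{64}{63}\cdot\tfrac{17}{2}h\le9h.$$

If no step is returned, we take $k=T$ and get $\eta(x)\le18h/\delta\le\varepsilon$. If $x'=y^{k+1}$ is returned, then $\|x'-x\|\le\tau(k+1)$, and it remains to use $\tau\eta(x)\le h$. ■

## 5. Analysis of the basic algorithm

THEOREM 1. *Let (A1)–(A4) hold. The basic algorithm makes at most*

$$C\Lambda\,(N_1+N_2+N_3)$$

*observations. With probability at least $1-\beta$ the following assertions hold.*

*(a) All observed points belong to $X$, and $g_i(x^j)\le-\gamma/4$ for all iterates and all $i\ge1$.*

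*(b) Each step satisfies $F(x^j)-F(x^{j+1})\ge h\ge\eta(x^j)\|x^{j+1}-x^j\|/10$.*

*(c) The algorithm stops at a $(\delta,\varepsilon,\gamma)$-stationary point.*

Proof. The error $z_i^j-g_i(x^j)$ has two parts. The first is the error of the latest mean of $M$ values. The second is a sum of at most $\nu B$ martingale differences, each bounded by $2\delta/B$ in view of (A1). By Proposition 2, each part exceeds $\gamma/8$ in absolute value with probability at most $2e^{-\Lambda}$.

Hence, outside an event of probability at most $J(6m+4)e^{-\Lambda}\le\beta$, all estimates satisfy $|z_i^j-g_i(x^j)|\le\gamma/4$ and all calls obey Lemma 1. The numbers $a_i$ used at $x^j$ then satisfy

$$-3\gamma/4\le g_i(x^j)+a_i\le\max\{g_i(x^j),-\gamma/4\},\qquad i\ge1.\tag{5.1}$$

By induction, the right inequality and Lemma 1(b) give $g_i(x^j)\le-\gamma/4$. By Lemma 1(a), the constraints do not exceed $-\gamma/4+8h<0$ at any observed point. This proves (a).

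The left inequality in (5.1) makes Lemma 1(c) applicable. Together with Lemma 1(b) for $i=0$, it gives (b). Since $Jh>\Delta$, one of the $J$ calls returns no step, and (c) follows.

The number of observations is at most $JT+(J/\nu+1)M+2JB$. Here $J\le65\Delta/(\delta\varepsilon)$, so $JT\le C\Lambda N_1$. Since $\nu\ge\sigma/\delta$, the second term is at most $C\Lambda(J+N_2+N_3)$. Finally,

$$JB\le C\Lambda J\,\frac{\sigma\delta+\delta^2}{\gamma^2}\le C\Lambda(N_2+N_1),$$

because $\gamma\ge\delta\varepsilon$. ■

The descent inequality (b) replaces the countability assumption of [15].

THEOREM 2. *Let (A1) and (A2) hold, let $X$ be compact, and let $g_i(x^0)\le-\gamma_0<0$ for $i\ge1$. Take $\Delta\ge\max\{\gamma_0,\max_XF-\min_XF\}$. For $r=0,1,\dots$ run the basic algorithm with $\delta=\gamma=4^{-r}\gamma_0$, $\varepsilon=2^{-r}$ and failure probability $2^{-r-1}\beta$, starting each new run at the preceding output. With probability at least $1-\beta$, all observed points are feasible, $F$ does not increase along the combined sequence of iterates, and every accumulation point of this sequence is stationary.*

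Proof. By Theorem 1(a), a successful run leaves the margin required by the next one. So all runs succeed with probability at least $1-\beta$.

Suppose that an accumulation point $\bar x$ is not stationary. By Proposition 1 and the continuity of the constraints, there are $\alpha,\lambda>0$ such that $\eta\ge\alpha$ on $U_{2\lambda}(\bar x)$ for the parameters of all sufficiently late runs. The outputs of late runs lie outside this ball. The sequence therefore passes infinitely often from $U_\lambda(\bar x)$ to the complement of $U_{2\lambda}(\bar x)$. By Theorem 1(b), each late passage lowers $F$ by at least $\alpha\lambda/10$. This is impossible on a compact set. ■

## 6. Gradient estimates from function values

When sample gradients are not available, we use the estimate on the sphere from [15, § 6]. Let $\tilde\xi_i$ be the mean of $n'$ independent copies of

$$\frac n{2h}\,[f_i(y+hw,\theta)-f_i(y-hw,\theta)]\,w,\tag{6.1}$$

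where $w$ is uniform on the unit sphere. Its expectation is $v=\nabla\hat g_i(y)$. The argument which makes the cost linear in $n$ follows [17], [11].

COROLLARY 1. *Let (A1)–(A4) hold and let $n'=\lceil Cn\Lambda\rceil$ with $C$ large enough. With the estimates $\tilde\xi_i$, the basic algorithm uses function values only and makes at most $C\Lambda(n\Lambda N_1+N_2+N_3)$ observations. Assertions (a)–(c) of Theorem 1 hold with probability at least $1-2\beta$.*

Proof. The square bracket in (6.1), divided by $2h$, is an odd 1-Lipschitz function of $w$. By concentration on the sphere, the deviation $Z$ of (6.1) from $v$ satisfies $E\exp(\|Z\|^2/(Cn))\le2$. For independent centered vectors with this property, the large deviation inequality of [9] gives

$$P\big\{\|\tilde\xi_i-v\|\ge C(1+t)\sqrt{n/n'}\big\}\le e^{-t^2},\qquad t\ge0.$$

Put $p=\beta/(2(m+1)JT)$, so that $\ln(1/p)\le C\Lambda$. With our choice of $n'$, integration of the tail yields

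$$E\big[\|\tilde\xi_i-v\|\,1\{\|\tilde\xi_i-v\|>2\}\big]\le2p.$$

Let $Z'=(\tilde\xi_i-v)\,1\{\|\tilde\xi_i-v\|\le2\}$. Then $\|EZ'\|\le2p$. Using an independent random choice, put $\xi_i=v+Z'$ with probability $1-p$, and $\xi_i=v-(1-p)EZ'/p$ otherwise. This vector satisfies (3.1) and differs from $\tilde\xi_i$ with probability at most $2p$.

The proof of Theorem 1 applies to the run with the vectors $\xi_i$. That run coincides with the actual one outside an event of probability $2p(m+1)JT=\beta$. ■

## 7. An infeasible algorithm for one constraint

Let $m=1$. We first build a path without using any constraint values, and then search along it by bisection. The parameters are those of § 3.

**The path.** Let $K=\lceil8\delta/\gamma\rceil$. At the point $x^j$, $j<J$, proceed as follows.

1. Call DF$(x^j,0)$. If it returns a step, take this step as $x^{j+1}$.
2. Otherwise *mark* $x^j$ and call DF$(x^j,K\gamma/4)$. If it returns no step, end the path.
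3. Otherwise use bisection on $\{0,\gamma/4,\dots,K\gamma/4\}$ to find $a$ such that the call with $a$ returned no step and the call with $a+\gamma/4$ returned a step. Take that step as $x^{j+1}$.

Bisection needs no monotonicity here. It only keeps two endpoints with different recorded outcomes.

**The search.** Let $w^1,\dots,w^r$ be the marked points in their order. To test a point, average $M$ values of $f_1$ there. Call the point *low* if the mean is at most $-\gamma/4$, and *high* otherwise. The point $w^1$ is declared low without a test. If $w^r$ is low, output it. Otherwise find by bisection a low point $w^l$ with $w^{l+1}$ high, and output $w^l$.

THEOREM 3. *Let $m=1$ and let (A1)–(A4) hold. This algorithm makes at most $C\Lambda^2(N_1+N_3)$ observations. With probability at least $1-\beta$ its output is $(\delta,\varepsilon,\gamma)$-stationary.*

Proof. There are at most $C\Lambda$ calls at each of at most $J$ points, and at most $C\Lambda$ tests. This gives the count of observations.

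More crudely, there are at most $(K+1)J\le10J/\varepsilon$ calls and $J$ tests. Outside an event of probability $62Je^{-\Lambda}/\varepsilon\le\beta$, all calls obey Lemma 1 and all tests have error at most $\gamma/8$. Every step then lowers $F$ by at least $h$, so the path ends in operation 2, at $w^r$.

Steps from unmarked points decrease $g_1$, and so $g_1(w^1)\le-\gamma$. Thus all low points are feasible, while all high points satisfy $g_1\ge-\gamma/2$.

At $w^r$ a call with $a_1\ge2\delta$ returned no step, so $\eta(w^r)\le\varepsilon$ by Lemma 1(c). This settles the case when $w^r$ is low.

In the other case let $w^l=x^j$, and let $a$ be the number found there in operation 3. The steps from $x^{j+1}$ to $w^{l+1}$ decrease $g_1$. Hence, by Lemma 1(b),

$$-\gamma/2\le g_1(w^{l+1})\le g_1(x^{j+1})\le g_1(x^j)+a+\gamma/4.$$

So $g_1(x^j)+a\ge-3\gamma/4$. The call DF$(x^j,a)$ returned no step, and Lemma 1(c) gives $\eta(x^j)\le\varepsilon$. ■

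One cannot extend this result to $m=2$ by passing to $\max\{g_1,g_2\}$. A gradient of the maximum would reveal which of two expectations is larger, and that information is expensive. The next section shows that no other reduction can succeed.

## 8. Some hard problems

A method *solves* a problem if, with probability at least $2/3$, its output is $(\delta,\varepsilon,\gamma)$-stationary. It solves the problem *feasibly* if, with probability at least $2/3$, this holds and all observed points belong to $X$.

THEOREM 4. *Let (A4) hold, and let $\varepsilon\le2^{-7}$, $\Delta\ge18\delta\varepsilon$ and $\sigma\ge2^{12}\delta$. Suppose that a method makes at most $N$ observations and solves every problem with $m$ constraints satisfying (A1)–(A3), in every dimension. Then:*

*(a) $N\ge cN_3$;*

*(b) $N\ge c(N_2+N_3)$, if it solves these problems feasibly;*

*(c) $N\ge c(N_2+N_3)$, if $m\ge2$.*

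*Assertions (a) and (c) remain true if the output may violate the constraints by $\gamma$.*

The proof consists of three examples. Surplus constraints are taken equal to $-2\gamma$, and $x^0=0$.

In each example $\theta$ is a finite family of independent *coins* with values $\pm A$. The problems within one example differ only in the means of the coins. We strengthen the method by showing it all coins on which the sample functions depend near the observed point.

Two coins with means $\alpha,\alpha'\in[-A/2,A/2]$ have Kullback–Leibler divergence at most $2(\alpha-\alpha')^2/A^2$. In all the examples this is at most $C\gamma^2/\sigma^2$. By the chain rule, the divergence between the records of the method on two problems is the expected sum of the divergences of the coins shown. A coin shown again contributes nothing, so reuse of draws is covered. We use Pinsker's and Fano's inequalities (see [18]). In particular, two laws which give one event probabilities at least $2/3$ and at most $1/3$ have divergence at least $2/9$.

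**Example 1 (locating the boundary)**

Let $n=1$, $f_0=F=2\varepsilon(9\delta-x)_+$ and $f_1(x,\theta)=\gamma x/\delta+\theta$. Here $\theta=\pm\sigma/2$ has mean $-a\gamma$, with $a=2$ or $a=6$.

If $g_1(x)\le\gamma$, then $x\le(a+1)\delta$. If also $\eta(x)\le\varepsilon$, the constraint must enter $G(x)$, so $x\ge(a-2)\delta$. The two resulting intervals are disjoint. The method thus distinguishes the two problems, and $CN\gamma^2/\sigma^2\ge2/9$. This proves (a).

**Example 2 (a boundary which may lie anywhere)**

Let $K=\lfloor\Delta/(4\varepsilon\sigma)\rfloor$. If $K=0$, then $N_2\le4N_3$ and (b) follows from (a). Otherwise let $n=1$ and $f_0=F=2\varepsilon(K\sigma+2\delta-x)_+$. Let $f_1(\cdot,\theta)$ interpolate linearly the coins $\theta_j=\pm\sigma/2$ placed at the points $j\sigma$, $j=0,\dots,K$, and extend it by constants outside $[0,K\sigma]$.

In problem 0 all coins have mean $-2\gamma$. In problem $j$, $1\le j\le K$, the means of $\theta_j,\dots,\theta_K$ are changed to $2\gamma$. Assumptions (A1)–(A3) hold.

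Consider the event that some observed point or the output lies in $[j\sigma,\infty)$. In problem 0 it has probability at least $2/3$, since $\eta(x)=2\varepsilon$ for $x<K\sigma+\delta$. In problem $j$ it has probability at most $1/3$, since this half-line is infeasible.

Stop the record when such a point is first named, before any answer is given. The only coins with different laws in the stopped record are copies of $\theta_j$, shown at observations in $[(j-1)\sigma,j\sigma)$. In problem 0 the expected number of observations in this interval is therefore at least $c\sigma^2/\gamma^2$. Summation over $j$ gives $N\ge cK\sigma^2/\gamma^2\ge cN_2$, which proves (b).

**Example 3 (a hidden corridor)**

Let $K=\lfloor\Delta/(640\varepsilon\sigma)\rfloor$. If $K<3$, then (c) follows from (a), so assume $K\ge3$.

For each $b\in\{-1,1\}^K$ we construct two constraints whose feasible set is a corridor with $K$ turns, the $j$-th turn having direction $b_j$. Hidden paths are a classical source of lower bounds [20]. Here each wall is the zero set of a known steep function plus an unknown, slowly varying one, so that neither values nor gradients locate it cheaply.

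*The construction.* Write $x=(s,y)\in R\times R^K$, and put

$$\omega=128\delta,\qquad\Gamma=\max\{4\gamma,16\varepsilon\omega\}.$$

Then $\Gamma\le2^{11}\gamma$, $\Gamma\le\omega/8$ and $\omega\le\sigma/32$. The objective is free of noise:

$$f_0=F=128\varepsilon\,(5K\sigma-s)_+.$$

Let $[t]=\min\{1,t_+\}$ and

$$r_{jk}(s)=[s/\sigma-5j+6-k],\qquad j=1,\dots,K,\quad k=1,\dots,5.$$

The interval $[0,5K\sigma]$ is thereby divided into $K$ periods of five phases each, and $r_{jk}$ rises from 0 to 1 in phase $k$ of period $j$. Put also $r_{K+1,4}=0$. Define

$$\zeta_j=\operatorname{sign}(y_j)\min\{8,\ (|y_j|-\sigma r_{j3})_+/\omega\},$$

and let $p_j$ be the distance from $|\zeta_j|$ to the interval with endpoints $4r_{j3}\le4r_{j2}$. Let

$$D=\Big(\sum_jp_j^2\Big)^{1/2},\qquad R_0=\sum_j(r_{j1}-r_{j5})\zeta_j,\qquad \chi=\min_j\,[1+2|y_j|/\sigma-2r_{j3}].$$

For $j=1,\dots,K$ and each string $e\in\{-1,1\}^j$ put

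$$\psi_j=r_{j2}-r_{j5},\qquad \varphi_e=\chi\,(r_{j4}-r_{j+1,4})\,1\{e_ly_l>0\text{ for all }l\le j\}.$$

None of these functions depends on $b$. The sample constraints are

$$f_{1,2}(x,\theta)=\Gamma(D\pm R_0-1)\mp\sum_j\theta_j\psi_j+\sum_e\theta'_e\varphi_e,$$

with the upper signs for $f_1$. All coins take the values $\pm\sigma/24$. The mean of $\theta_j$ is $4\Gamma b_j$. The mean of $\theta'_e$ is 0 if $e$ is an initial segment of $b$, and $2\Gamma$ otherwise. These means are at most $\sigma/64$ in absolute value. With $\zeta_j^*=4b_jr_{j2}$ we get

$$g_{1,2}=\Gamma(D\pm R+W-1),\qquad R=\sum_j(r_{j1}-r_{j5})(\zeta_j-\zeta_j^*),\tag{8.1}$$

where $W\ge0$ is twice the sum of $\varphi_e$ over the strings that are not initial segments of $b$.

The five phases of period $j$ act as follows. The first switches on the $j$-th term of $R$. The second shifts the corridor by $4\omega b_j$ in the coordinate $y_j$. The third draws its two possible positions far apart. The fourth raises both constraints at the wrong position, and the fifth switches off the term of $R$.

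*Verification of the assumptions.* If $e$ has length $j$ and $\varphi_e(x)\ne0$, then $e_ly_l>\sigma/2$ for all $l\le j$. So strings of equal length give disjoint supports. The factor $r_{j4}-r_{j+1,4}$ then shows that a point belongs to the supports of at most two functions $\varphi_e$. It belongs to the support of at most one $\psi_j$. Thus each observation shows at most three coins, whose indices do not depend on $b$.

The product $\chi(r_{j4}-r_{j+1,4})$ is $4/\sigma$-Lipschitz and vanishes where the indicator jumps. Hence all $\varphi_e$ and $\psi_j$ are $4/\sigma$-Lipschitz, with values between 0 and 1. The random part of $f_{1,2}$ is therefore $\tfrac12$-Lipschitz, and (A2) holds.

The functions $D\pm R_0$ and $D\pm R$ are $2/\omega$-Lipschitz in $y$. Only one index $j$ varies with $s$ at a time, so their Lipschitz constant in $s$ is at most $2/\omega+16/\sigma\le3/\omega$. Thus they are $4/\omega$-Lipschitz in $x$. Since $4\Gamma/\omega\le\frac12$ and $128\varepsilon\le1$, (A1) holds. Finally, $g_{1,2}(0)=-\Gamma$ and $F(0)\le\Delta$, which gives (A3).

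The centre of the corridor is the 1-Lipschitz curve $y^*(s)$ with coordinates

$$y_j^*(s)=b_j(\sigma r_{j3}+4\omega r_{j2}).$$

LEMMA 2. *If $g_1(x)\le\gamma$ and $g_2(x)\le\gamma$, then $\|y-y^*(s)\|\le5\omega/4$.*

Proof. By (8.1), $D+|R|+W\le5/4$. Call $j$ *current* if $s$ lies in phase 2, 3 or 4 of period $j$. There is at most one current index, and it satisfies $|\zeta_j-\zeta_j^*|=|R|$. Every other index is either *future*, with $r_{j2}=0$ and $p_j=|\zeta_j|$, or *past*, with $r_{j4}=1$ and $p_j=\big||\zeta_j|-4\big|$.

An index with $r_{j3}>0$ is current or past and has $|\zeta_j^*|=4$. So $|\zeta_j|>2$ and $|y_j|>\sigma r_{j3}$. It follows that $\chi=1$.

If a past index $l$ had $b_ly_l<0$, we would obtain

$$W\ge2\sum_{j\ge l}(r_{j4}-r_{j+1,4})=2r_{l4}=2,$$

a contradiction. Hence $p_j=|\zeta_j-\zeta_j^*|$ for all indices that are not current, and

$$\|\zeta-\zeta^*\|\le D+|R|\le5/4.$$

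In particular $|\zeta_j|<8$ for all $j$, and $\zeta_j$ has the sign of $b_j$ whenever $r_{j3}>0$. The definition of $\zeta_j$ now gives $y-y^*(s)=\omega(\zeta-\zeta^*)$. ■

LEMMA 3. *If $g_1(x)\le\gamma$, $g_2(x)\le\gamma$ and $\eta(x)\le\varepsilon$, then $\operatorname{sign}y_j=b_j$ for all $j$.*

Proof. Consider the open tube $V=\{(s',y'):\|y'-y^*(s')\|<2\omega\}$. In $V$ we have $\zeta_j=(y_j'-b_j\sigma r_{j3})/\omega$, and $b_j\zeta_j>2$ whenever $r_{j3}>0$. Consequently $W=0$ there, and $g_1,g_2$ have gradients of norm at most $4\Gamma/\omega$.

On a cross-section $s'=\text{const}$ of $V$, the function $p_j$ is the distance from an affine function of $y'_j$ to an interval. Indeed, it is the distance from $\zeta_j$ to $[-4r_{j2},4r_{j2}]$ if $r_{j3}=0$, and from $b_j\zeta_j$ to $[4r_{j3},4]$ otherwise. Thus $D$ is convex and $R$ is affine on the cross-section, and both vanish at its centre. So $g_1$ and $g_2$ are convex on each cross-section and equal $-\Gamma$ at its centre.

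Put

$$d=(\omega/32,\ y^*(s)-y).$$

By Lemma 2, $\|d\|\le2\omega$ and $U_{2\delta}(x)\subset V$. Let $i\in\{1,2\}$, and let $x'=(s',y')\in U_{2\delta}(x)$ be a point of differentiability of $g_i$ with $g_i(x')\ge-\Gamma/2$. By convexity,

$$\langle\nabla_yg_i(x'),\,y^*(s')-y'\rangle\le-\Gamma/2.$$

The vector $(0,y^*(s')-y')$ differs from $d$ by at most $\omega/32+4\delta=\omega/16$. Therefore

$$\langle\nabla g_i(x'),d\rangle\le-\Gamma/4\le-4\varepsilon\omega.\tag{8.2}$$

Since $\gamma<\Gamma/2$, Proposition 1 extends (8.2) to all generalized gradients of the constraints that enter $G(x)$.

If $s<5K\sigma-\delta$, then also $\langle\nabla F,d\rangle=-4\varepsilon\omega$ throughout $U_\delta(x)$. Every $v\in G(x)$ then has $\|v\|\ge2\varepsilon$, contrary to the hypothesis. So $s\ge5K\sigma-\delta$. Here $y^*(s)=(\sigma+4\omega)b$, and Lemma 2 determines the signs. ■

*Proof of (c).* Let $b$ be uniformly distributed. By Lemma 3, the method recovers $b$ with probability at least $2/3$. By Fano's inequality, the mutual information between $b$ and the record is at least

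$$(2K/3-1)\ln2\ge(K/3)\ln2.$$

On the other hand, this information is at most the average divergence of the record from the record obtained when all coins have mean zero. At most $3N$ coins are shown, so this divergence is at most $CN\gamma^2/\sigma^2$. Hence $N\ge cK\sigma^2/\gamma^2\ge cN_2$. Together with (a), this completes the proof of Theorem 4. ■

Examples 1 and 2 are one-dimensional, while Example 3 has dimension $K+1$, of order $\Delta/(\varepsilon\sigma)$. In all three the objective is convex and known exactly. By (8.2), Example 3 satisfies the constraint qualification of § 2 with $\kappa=\Gamma/(8\omega)\ge\gamma/(256\delta)$ at every feasible point. For $\gamma=\delta$, therefore, the term $N_2$ is necessary even under a uniform constraint qualification.
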